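# All-Order Stability and Data Deletion Analysis of Gradient Methods for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A data deletion scheme predicts, at roughly the cost of inference, what a model would have output if part of its training set had been left out. Gunn (2026) constructed such a scheme with arbitrarily small error under a hypothesis supported by experiments: the Taylor tensors of the prediction with respect to the example weights decay exponentially in Frobenius norm. We prove this hypothesis for gradient descent (GD) and stochastic gradient descent (SGD) on wide networks of any fixed depth, with the square or logistic loss. After $T$ steps of size $\eta$ on $n$ examples with bounded residuals, the $r$-th tensor has norm at most $(C\eta T/n)^{r/2}$. For sufficiently wide shallow networks with the square loss, the bound improves to $(C\eta T/(nr))^{r/2}$. Both rates are sharp, and neither needs regularization or a lower bound on kernel eigenvalues. The proof bounds the curvature seen by a perturbed run in terms of its distance from the original run, and closes this estimate in a space of power series.

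## 1 Introduction

Many questions about a trained network ask what would have happened without certain training examples. They arise in interpretability, data valuation and machine unlearning. Retraining answers them exactly, at the price of one training run per question. Influence functions and datamodels [11, 12, 13] are cheaper, but they replace retraining by an additive approximation whose error cannot be reduced by more computation.

Gunn [7] recently proposed a way around this limitation. Regard the prediction of the trained model as a function $\Phi$ of the $n$ example weights. His scheme stores derivatives of the training algorithm along a few random complex directions. It then predicts the effect of a deletion to accuracy $\varepsilon$, with an overhead of $\tilde O(\varepsilon^{-2})$ in training, storage and inference. Neither the test input nor the deleted set has to be known in advance.

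The guarantee rests on the assumption that the Taylor tensors of $\Phi$ decay exponentially in Frobenius norm, at a rate that determines how many examples can be deleted. A stronger form asks for superexponential decay, uniformly in the size of the problem. The evidence in [7] is experimental. To our knowledge, neither form has been proved for the training of a neural network. The $r$-th tensor has $n^r$ entries, and each is a derivative of a long nonconvex computation. This leads to the following question.

> *Is gradient training of a neural network stable at every order, and how many deletions does this stability allow?*

We answer it for wide networks. Our starting point is an idea of Lei, Jin and Ying [14], who studied generalization. They bound the negative curvature between two runs by the distance between the runs, and use the curvature bound to control that same distance. We carry out this argument for the whole Taylor series of the training trajectory. The results are the following.

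1. For networks of any fixed depth, we prove exponential decay at the rate $\sqrt{\eta T/n}$ when the residuals are bounded, and at the rate $\eta T/\sqrt n$ in general. It suffices that the width satisfies $m\gtrsim(\eta T)^2$ for one hidden layer, and $m\gtrsim(\eta T)^3$ up to a logarithm for more layers.

2. For shallow networks with the square loss, we gain a further factor $r^{-r/2}$ at order $r$. This yields the strong form of the hypothesis for entire activations, including for SGD with a constant step size.

3. With bounded residuals, the scheme of [7] therefore handles order $n/(\eta T)$ deletions. A deletion of this size can change a prediction by a constant. We show that all three rates are sharp, and that the width condition for one hidden layer is sharp up to logarithms.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the method, and Section 6 lists what remains open. Complete proofs are in the appendices.

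## 2 Related Work

Two lines of research are relevant.

**Stability of gradient methods.** Algorithmic stability measures the effect of changing one example [3]. It was developed for SGD in [9], and bounds weighted by the training errors appear in [15]. Richards and Kuzborskij [17] used the weak convexity of wide shallow networks to obtain stability and risk bounds for GD. Lei, Jin and Ying [14] reduced the width required for these risk bounds from $(\eta T)^5$ to $(\eta T)^3$ and treated SGD. Later work covers classification and deeper networks [21, 22]. These results compare two runs on neighboring samples. They do not bound the mixed derivatives of high order that data deletion requires.

**Data attribution and deletion.** Error bounds for influence functions, Newton steps and their higher-order versions mainly concern exact minimizers with an invertible Hessian [5, 6]. Rubinstein and Hopkins [18] need only local strong convexity, and obtain tight rates for logistic regression with Gaussian features. For nonconvex training trajectories, the bounds in [8, 20] grow exponentially with the cumulative step size. The analysis in [23] passes to a neural tangent kernel model. Saunshi et al. [19] relate the quality of linear datamodels to noise stability, which they estimate by experiment. The closest work is [7]. The deletion scheme and the stability notion used below are Gunn's, and our contribution is to prove that the stability holds.

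## 3 Problem Setup

Consider a network with $L\ge1$ hidden layers of width $m$. Its parameters are $W=(W^1,\dots,W^L)$, where $W^1\in\mathbb R^{m\times d}$ and $W^l\in\mathbb R^{m\times m}$ for $l\ge2$. For an input with $\|x\|\le1$, set
$$x^0=x,\qquad z^l=W^lx^{l-1},\qquad x^l=m^{-1/2}\sigma(z^l),\qquad f(W;x)=\langle\mu,x^L\rangle,$$
where $\mu\in\{\pm1\}^m$ is fixed. The case $L=1$ is the network of [14, 17]. The norm $\|\cdot\|$ is the Euclidean norm of all entries. Backpropagation computes
$$b^L=\mu,\qquad p^l=m^{-1/2}\sigma'(z^l)\odot b^l,\qquad b^{l-1}=(W^l)^\top p^l,\qquad \nabla_{W^l}f=p^l(x^{l-1})^\top .$$
Example $i$ consists of an input with $\|x_i\|\le1$ and a loss $\ell_i:\mathbb R\to[0,\infty)$.

**Definition 1 (Weighted Gradient Method).** Fix $W_0$ and a schedule $\gamma_{t,i}\ge0$, for $0\le t<T$ and $1\le i\le n$. For downweights $u\in\mathbb R^n$, let $W_0(u)=W_0$ and
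$$W_{t+1}(u)=W_t(u)-\sum_{i}\gamma_{t,i}(1-u_i)\,\ell_i'\big(f(W_t(u);x_i)\big)\nabla f(W_t(u);x_i).\tag{3.1}$$

The actual run is $W_t=W_t(0)$. Taking $u=\mathbf 1_D$ deletes the set $D$. As in [7], the initialization and the batches are held fixed. We assume $\sum_i\gamma_{t,i}\le\eta$ for all $t$, and write
$$\tau=\max\Big\{1,\sum_{t,i}\gamma_{t,i}\Big\},\qquad s=\max_i\sum_t\gamma_{t,i}>0 .$$
Thus $\tau$ is the training time and $s$ is the largest total step size given to one example. For GD, and for minibatch SGD run over complete shuffled epochs, $\tau=\max\{1,\eta T\}$ and $s=\eta T/n$. For one pass of SGD with single examples, $s=\eta$.

**Assumption 1 (Activation).** There is $A\ge1$ such that $\sup|\sigma^{(k)}|\le k!A^{k+1}$ for all $k\ge0$.

By Cauchy's estimate, this holds for tanh, the sigmoid, erf and cos.

**Assumption 2 (Loss).** There are $K\ge0$ and $C_0\ge1$ such that $0<\ell_i''\le1$, $|\ell_i^{(k+1)}|\le k!K^{k-1}\ell_i''$ for all $k\ge2$, and $\ell_i(f(W_0;x_i))\le C_0$.

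This is an all-order form of generalized self-concordance [1]. The square loss $\frac12(z-y_i)^2$ has $K=0$. The logistic loss has $K=2$, by Cauchy's estimate and the bound $|\ell''(z+w)|\le4\ell''(z)$ for real $z$ and complex $|w|\le1$. With bounded labels, the last condition holds if the initial output is subtracted from the network, which only shifts the argument of $\ell_i$.

**Assumption 3 (Initialization).** The spectral norm of $W_0^l$ is at most $3\sqrt m$ for $l\ge2$. There is $B\ge1$ such that $\|b^l(W_0;x_i)\|_\infty\le B$ for all $i$ and $1\le l\le L$.

For $L=1$, every initialization qualifies. For $L\ge2$, take standard Gaussian weights and independent uniform signs $\mu$. The spectral bounds fail with probability at most $Le^{-m/2}$. When they hold, $b^l_j=\langle\mu,\partial x^L/\partial x^l_j\rangle$ pairs $\mu$ with an independent vector of norm at most $(3A^2)^L$. Hoeffding's inequality then gives $B=O(\sqrt{\log(2nm/\delta)})$ with probability $1-\delta$.

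**Definition 2 (All-Order Stability, after [7]).** Fix a test input $x$ and let $\Phi(u)=f(W_T(u);x)$. Let $\Phi_r$ be the part of degree $r$ of its Taylor series at $0$. Write $\|\Phi_r\|_F$ for the Frobenius norm of the tensor $\nabla^r\Phi(0)/r!$. The *stability profile* is
$$\Lambda(\rho)=\sum_{r\ge1}\rho^r\|\Phi_r\|_F .$$

A bound on $\Lambda(\rho)$ gives exponential decay at the rate $1/\rho$. The strong form in [7] asks that $\|\Phi_r\|_F\le2^{-\omega(r)}$ uniformly as the sample and the model grow. The next lemma is a version of Gunn's theorem with Gaussian directions. We include its proof in Appendix C.

**Lemma 1 (Stability and Deletion [7]).** For each integer $J\ge2$ there is a randomized scheme with the following properties. Precomputation costs $\tilde O(J)$ training runs, and stores $\tilde O(J)$ models and $J$ vectors in $\mathbb C^n$. A query $(x,D)$ with $|D|\le k$ costs $\tilde O(J)$ forward passes and $O(Jk)$ further operations. The answer estimates $\Phi(\mathbf 1_D)$ with root mean square error at most $2\Lambda(2\sqrt k)/\sqrt J$.

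Here $\tilde O$ hides powers of $\log J$, and evaluating a derivative of $\sigma$ or $\ell_i$ has unit cost.

## 4 Main Results

Throughout, $C$ and $c$ are positive constants that depend only on $A,K,C_0,L$ and may change between occurrences. Along the actual run, put
$$e_{t,i}=\ell_i'(f(W_t;x_i)),\qquad h_{t,i}=\ell_i''(f(W_t;x_i)),\qquad g_{t,i}=\nabla f(W_t;x_i).$$
Our bounds involve
$$P^2=\frac1s\max_i\sum_t\gamma_{t,i}\frac{e_{t,i}^2}{h_{t,i}},\qquad \nu=\sqrt s\,\min\{P,\sqrt\tau\},\qquad \kappa=\sqrt s+\nu .$$
The residual level $P$ can be read off the training run. For GD with the square loss, $P^2/2$ is the largest time-averaged loss of an example. For the logistic loss, $e_{t,i}^2/h_{t,i}=\exp(-y_if(W_t;x_i))$. In all cases $\kappa\le2\sqrt{s\tau}$.

| Depth | Loss | Residuals | Width | Bound on $\lVert\Phi_r\rVert_F$ |
|---|---|---|---|---|
| $L=1$ | square, logistic | $P=O(1)$ | $m\gtrsim\tau^2$ | $(C\tau/n)^{r/2}$ |
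| $L\ge2$ | square, logistic | $P=O(1)$ | $m\gtrsim B^2\tau^3$ | $(C\tau/n)^{r/2}$ |
| $L\ge1$ | square, logistic | arbitrary | as above | $(C\tau/\sqrt n)^{r}$ |
| $L=1$ | square | $P=O(1)$ | $m\gtrsim\tau^2e^{Cr}$ | $(C\tau/(nr))^{r/2}$ |

*Table 1. The upper bounds for GD and shuffled SGD, with $\tau=\eta T\ge1$ and $s=\tau/n$.*

### 4.1 Networks of Any Depth

Let $\beta=1/\sqrt m$ if $L=1$, and $\beta=B\sqrt{\tau/m}$ if $L\ge2$. Up to a constant, $\beta$ bounds the Hessian of the network along the run.

**Theorem 2 (Exponential Decay).** Let Assumptions 1–3 hold, and suppose $\eta\le c$ and $\beta\tau\le c$. Then, for every test input,
$$\Lambda(\rho)\le C\rho\nu\qquad\text{for all }0\le\rho\le c/\kappa .$$
In particular, $\|\Phi_r\|_F\le(C\kappa)^r$ for every $r\ge1$.

**Remark 1.** The theorem is deterministic and does not depend on the input dimension. Stability under the change of one example suggests that each first derivative of $\Phi$ has size $\tau/n$. Summing squares then gives $\|\Phi_1\|_F\lesssim\tau/\sqrt n$, which is useful only for $\tau\lesssim\sqrt n$. When $P=O(1)$, Theorem 2 extends the range to $\tau\lesssim n$ and controls every order.

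The next result shows that $P$ is bounded in well-specified regression, even with label noise.

**Proposition 3 (Residual Level).** In Theorem 2, take the square loss with $y_i=f(W^*;x_i)+\xi_i$, where $\|W^*-W_0\|^2\le C_0$. Let the $\xi_i$ be independent and centered with $\xi_i^2\le C_0$, and let everything else be fixed. If $\beta\tau^{3/2}\le c$, then with probability at least $1-\delta$,
$$P\le C\big(1+\sqrt{s\log(2nT/\delta)}\big).$$

For $L=1$ the width condition here is $m\gtrsim(\eta T)^3$, the one under which [14] proves risk bounds.

### 4.2 Shallow Networks with the Square Loss

For one hidden layer and the square loss, the restriction on $\rho$ can be removed.

**Theorem 4 (Superexponential Decay).** Let $L=1$, let Assumptions 1 and 2 hold with the square loss, and suppose $\eta\le c$. For every $\rho\ge0$ such that $m\ge C\tau^2e^{C\rho^2s}$, and every test input,
$$\Lambda(\rho)\le C\rho\nu\,e^{C\rho^2s}.$$
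In particular, if $m\ge C\tau^2e^{Cr}$, then
$$\|\Phi_r\|_F\le\min\{P,\sqrt\tau\}\,(Cs/r)^{r/2}.$$

**Corollary 5 (Data Deletion).** Let $0<\varepsilon<1$.

(a) Under the assumptions of Theorem 2, the scheme of Lemma 1 with $J=O(\varepsilon^{-2})$ has root mean square error at most $\varepsilon$ on every query with $|D|\le c/\kappa^2$.

(b) In the setting of Theorem 4, let $k\ge1$ and $m\ge C\tau^2e^{Cks}$. Then $J=O(1+k\nu^2e^{Cks}\varepsilon^{-2})$ gives the same accuracy on every query with $|D|\le k$.

(c) In the setting of Theorem 4, let $\sigma$ be entire, for example erf. Consider any sequence of problems with the same $\sigma$ and $C_0$, along which $s$ and $P$ are bounded and $m/\tau^2\to\infty$. Then $\|\Phi_r\|_F\le2^{-\omega(r)}$ uniformly along the sequence.

**Remark 2.** If $P=O(1)$ and $s=\eta T/n$, part (b) allows any fixed multiple of $n/(\eta T)$ deletions at overhead $\tilde O(\varepsilon^{-2})$. Part (c) covers any fixed number of epochs of SGD with a constant step size. The width conditions do not involve $\varepsilon$. The scheme therefore reaches arbitrary accuracy on a fixed network, whereas a kernel approximation leaves an error determined by the width.

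### 4.3 Lower Bounds

**Theorem 6 (Sharpness).** Let $0<\eta\le1/4$. There are problems with $L=1$ that satisfy Assumptions 1–3 with absolute constants and have the following properties.

(a) For each $r\ge1$, one pass of SGD with the square loss has $s=\eta$, $P=1$ and
$$\lim_{m\to\infty}\|\Phi_r\|_F\ge\big(s/(16r)\big)^{r/2}.$$

(b) For each $n$, two steps of GD with the logistic loss have $s=2\eta/n$, $P\le1$ and, for infinitely many $r$,
$$\lim_{m\to\infty}\|\Phi_r\|_F\ge(\eta s/128)^{r/2}.$$

(c) If $\tau=\eta T\ge2$ and both $n$ and $n/\tau$ are even integers, GD with the square loss has $\lim_{m\to\infty}\|\Phi_1\|_F\ge c\tau/\sqrt n$.

(d) If $n\ge\max\{8,\sqrt m\}$, GD with the square loss has $P=1$ and $\|\Phi_1\|_F\ge(2^{\eta T/(4\sqrt m)}-1)/(4n)$.

**Remark 3.** Part (a) matches Theorem 4 in both $s$ and $r$. Part (b) shows that the factor $r^{-r/2}$ is not available for the logistic loss, however wide the network is. Part (c) shows that the rate $\tau/\sqrt n$ cannot be improved without information on the residuals. Part (d) shows that, for arbitrary initialization and $\tau\le n$, the condition $m\gtrsim\tau^2$ cannot be weakened by more than a factor of order $\log^2n$.

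## 5 Main Idea of the Proof

### 5.1 Networks of Any Depth

**The perturbation as a series.** We treat $V_t=W_t(u)-W_t$ as a power series in $u$. Each homogeneous part is a linear map from tensors to parameters, so it has a Frobenius norm and an operator norm. Summing with weights $\rho^r$ gives two measures $a_F$ and $a_{\rm op}$ of the distance between the runs. At the radius we need, $a_F$ can be of order $\sqrt\tau$, which lies far outside the radius of convergence of the activation. However, each preactivation and each prediction is a scalar, and scalars are controlled by $a_{\rm op}$. The dissipation of the gradient method keeps $a_{\rm op}$ of order $\rho\nu$.

**Closing the estimate.** As in [14], the nonlinear terms are bounded using the distance between the runs. For $*\in\{F,{\rm op}\}$ and $\rho^2s\le1$, we obtain
$$a_*\lesssim\rho\nu_*+\big(Ka_{\rm op}+\beta\sqrt\tau(\sqrt\tau+a_F)\big)a_*,\qquad \nu_F=\sqrt{s\tau},\quad\nu_{\rm op}=\nu .$$
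If $a_F\le\sqrt\tau$ and $a_{\rm op}$ is small, the last term can be absorbed. The resulting bounds are stronger than the ones assumed, so a continuity argument applies.

### 5.2 Shallow Networks with the Square Loss

Two more estimates permit large $\rho$. First, in the linearized recursion a chain of $k$ interacting examples must be ordered in time. This gains a factor $1/\sqrt{k!}$ for every schedule, much as in a Dyson series. Second, the series of each individual neuron has size about $\tau/\sqrt m$. The activation can therefore be expanded even when $a_{\rm op}$ is large.

## 6 Conclusion

We proved the stability hypothesis of [7] for GD and SGD on wide networks and determined its sharp rates. This gives data deletion with arbitrary accuracy for a class of nonconvex training algorithms.

Our results concern scalar outputs, analytic activations and widths that grow with the training time. They do not cover adaptive optimizers or the transformer tested in [7]. We also do not know whether Theorem 4 extends to deep networks, or whether quadratic width suffices for them in Theorem 2.

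## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

[2] B. Beauzamy, E. Bombieri, P. Enflo and H. Montgomery. Products of polynomials in many variables. *Journal of Number Theory*, 1990.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[4] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[5] R. Giordano, M. Jordan and T. Broderick. A higher-order Swiss army infinitesimal jackknife. Preprint, 2019.

[6] R. Giordano, W. Stephenson, R. Liu, M. Jordan and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.

[7] S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

[8] S. Hara, A. Nitanda and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

[9] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

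[10] B. Hassibi, A. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 1996.

[11] A. Ilyas and L. Engstrom. MAGIC: Near-optimal data attribution for deep learning. Preprint, 2025.

[12] A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc and A. Madry. Datamodels: Predicting predictions from training data. *ICML*, 2022.

[13] P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

[14] Y. Lei, R. Jin and Y. Ying. Stability and generalization analysis of gradient methods for shallow neural networks. *NeurIPS*, 2022.

[15] Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

[16] C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

[17] D. Richards and I. Kuzborskij. Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. *NeurIPS*, 2021.

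[18] I. Rubinstein and S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. *ICML*, 2026. arXiv:2512.12572.

[19] N. Saunshi, A. Gupta, M. Braverman and S. Arora. Understanding influence functions and datamodels via harmonic analysis. arXiv:2210.01072, 2022.

[20] A. Schioppa, K. Filippova, I. Titov and P. Zablotskaia. Theoretical and practical perspectives on what influence functions do. arXiv:2305.16971, 2023.

[21] H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. *JMLR*, 2024.

[22] H. Taheri, C. Thrampoulidis and A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. *ICLR*, 2025.

[23] R. Zhang and S. Zhang. Rethinking influence functions of neural networks in the over-parameterized regime. arXiv:2112.08297, 2021.

## A Lemmas

In Appendices A and B, Assumptions 1–3 hold and $\beta\tau\le c$. Let $\mathcal B$ be the closed ball of radius $2\sqrt{C_0\tau}$ around $W_0$. Since $\beta\ge m^{-1/2}$, this radius is at most $\sqrt m$ when $c$ is small.

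### A.1 The Unperturbed Run

The first lemma follows the layerwise argument of [16].

**Lemma A.1 (Gradient and Curvature).** There is $G=G(A,L)\ge1$ such that $\|\nabla f(W;x)\|\le G$ for $W\in\mathcal B$ and $\|x\|\le1$. For each training input, $\|b^l(W;x_i)\|_\infty\le C\beta\sqrt m$ on $\mathcal B$, and $\nabla f(\cdot\,;x_i)$ is $C\beta$-Lipschitz on $\mathcal B$.

*Proof.* On $\mathcal B$, the spectral norm of $W^l$ is at most $4\sqrt m$ for $l\ge2$. We have $\|x^l\|\le A$, $\|b^L\|=\sqrt m$, $\|p^l\|\le A^2\|b^l\|/\sqrt m$ and $\|b^{l-1}\|\le4\sqrt m\|p^l\|$. These bound every $\|p^l\|$, and hence the gradient, in terms of $A$ and $L$.

Let $\Delta$ denote the change in a quantity when $W$ is replaced by $W+V$. Then $\Delta x^0=0$, $\Delta b^L=0$ and
$$\begin{aligned}
\Delta z^l&=V^lx^{l-1}+(W^l+V^l)\Delta x^{l-1},\qquad \Delta x^l=m^{-1/2}\Delta\sigma(z^l),\\
\Delta p^l&=m^{-1/2}\big(\Delta\sigma'(z^l)\odot b^l+\sigma'(z^l+\Delta z^l)\odot\Delta b^l\big),\\
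\Delta b^{l-1}&=(V^l)^\top p^l+(W^l+V^l)^\top\Delta p^l\qquad(l\ge2),\\
\Delta\nabla_{W^l}f&=\Delta p^l(x^{l-1}+\Delta x^{l-1})^\top+p^l(\Delta x^{l-1})^\top .
\end{aligned}\tag{A.1}$$
Suppose $W,W+V\in\mathcal B$, and put $B_W=\max_{l}\|b^l(W;x)\|_\infty\ge1$. The functions $\sigma$ and $\sigma'$ are bounded and Lipschitz. Forward induction on the first line, followed by backward induction on the next two, gives
$$\|\Delta z^l\|+\sqrt m\|\Delta x^l\|\le C\|V\|,\qquad \|\Delta b^l\|+\sqrt m\|\Delta p^l\|\le CB_W\|V\|.\tag{A.2}$$
The last line of (A.1) then gives $\|\Delta\nabla f\|\le CB_W\|V\|/\sqrt m$.

If $L=1$, then $B_W=1$. If $L\ge2$, apply (A.2) at $W_0$ with a training input. It shows that $B_W\le CB\sqrt\tau$ throughout $\mathcal B$. In both cases $B_W\le C\beta\sqrt m$. ∎

From now on $\eta\le1/(4G^2)$. The next lemma adapts the induction used for SGD in [14, Lemma C.1].

**Lemma A.2 (Iterate Bound).** We have $W_t\in\mathcal B$ for all $t\le T$, and $\sum_{t,i}\gamma_{t,i}e_{t,i}^2\le16C_0\tau$.

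*Proof.* Suppose $W_0,\dots,W_t\in\mathcal B$. By Lemma A.1,
$$|f(W_0;x_i)-f(W_t;x_i)-\langle g_{t,i},W_0-W_t\rangle|\le C\beta\tau\le1 .$$
Since $\ell_i\ge0$ and $\ell_i''\le1$, we have $(\ell_i')^2\le2\ell_i$. Convexity of $\ell_i$ therefore gives
$$e_{t,i}\langle g_{t,i},W_0-W_t\rangle\le C_0-\tfrac12e_{t,i}^2+|e_{t,i}|\le2C_0-\tfrac14e_{t,i}^2 .$$
Also $\|W_{t+1}-W_t\|^2\le\eta G^2\sum_i\gamma_{t,i}e_{t,i}^2$. Expanding the square yields
$$\|W_{t+1}-W_0\|^2+\tfrac14\sum_i\gamma_{t,i}e_{t,i}^2\le\|W_t-W_0\|^2+4C_0\sum_i\gamma_{t,i}.$$
Summing over the steps up to $t$ shows that $W_{t+1}\in\mathcal B$. Summing over all steps gives the second claim. ∎

We also need a classical energy inequality for least mean squares, compare [10].

**Lemma A.3 (Dissipation).** Let $\|v_{t,i}\|\le G$, let the $\lambda_{t,i}$ be real numbers, and suppose
$$U_{t+1}=U_t+\sum_i\gamma_{t,i}\big(\lambda_{t,i}-\langle v_{t,i},U_t\rangle\big)v_{t,i}+Y_t .$$
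Then $\max_t\|U_t\|$ and $(\sum_{t,i}\gamma_{t,i}\langle v_{t,i},U_t\rangle^2)^{1/2}$ are both at most
$$\|U_0\|+\Big(\sum_{t,i}\gamma_{t,i}\lambda_{t,i}^2\Big)^{1/2}+\sum_t\|Y_t\| .$$

*Proof.* First let $Y=0$. We use $\eta G^2\le1$ and the identity $2(\lambda-w)w+(\lambda-w)^2=\lambda^2-w^2$. They give
$$\|U_{t+1}\|^2\le\|U_t\|^2+\sum_i\gamma_{t,i}\big(\lambda_{t,i}^2-\langle v_{t,i},U_t\rangle^2\big).$$
Summing proves this case. The general case follows by linearity, treating each $Y_t$ as an initial value at time $t+1$. ∎

### A.2 Norms on Power Series

Fix an integer $N$. We work with power series in $u$ modulo terms of degree greater than $N$. No constant will depend on $N$.

Let $X$ be a series with values in a Euclidean space. Its part of degree $r$ is $\mathbf X_ru^{\otimes r}$ for a unique linear map $\mathbf X_r$ that is invariant under permutations of the tensor factors. Any other linear map representing the same polynomial yields $\mathbf X_r$ after composition with symmetrization, which is an orthogonal projection. We may therefore bound the Frobenius or operator norm of $\mathbf X_r$ by that of any representing map. In terms of monomials, the Frobenius norm is the Bombieri norm [2]:
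$$\mathbf X_ru^{\otimes r}=\sum_{|a|=r}c_au^a\quad\Longrightarrow\quad\|\mathbf X_r\|_F^2=\sum_{|a|=r}\frac{a!}{r!}\|c_a\|^2 .\tag{A.3}$$

Let $\rho\ge0$ and $*\in\{F,{\rm op}\}$. For a series $X$ and a finite family $Y=(Y_\alpha)$ of series, define
$$\|X\|_*=\sum_{r=0}^N\rho^r\|\mathbf X_r\|_*,\qquad [Y]_*=\sum_{r=0}^N\rho^r\max_\alpha\|\mathbf Y_{\alpha,r}\|_* .$$
The notation $\|\Phi_r\|_F$ keeps its unweighted meaning from Definition 2. For scalar series the two norms agree, and we write $|X|$ and $[Y]$. We write $[Y]_\infty$ for the norm of the scalar family formed by all coordinates of all the $Y_\alpha$. Then
$$[Y]_\infty\le[Y]_{\rm op}\le[Y]_F .$$
For a scalar family $\lambda=(\lambda_{t,i})$, let $\|\lambda\|_{\gamma,*}$ be the norm of the vector-valued series $(\sqrt{\gamma_{t,i}}\lambda_{t,i})_{t,i}$. It satisfies $\|\lambda\|_{\gamma,*}\le\sqrt\tau[\lambda]$.

A fixed linear map applied to the values of a series increases $\|\cdot\|_*$ by at most a factor equal to its operator norm. Products of families are taken member by member.

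**Lemma A.4 (Products).**

(a) If $\Gamma$ is bilinear and $\|\Gamma(v,w)\|\le\|v\|\|w\|$, then $[\Gamma(X,Y)]_*\le[X]_F[Y]_*$.

(b) For coordinatewise products, $[\lambda\odot Y]_*\le[\lambda]_\infty[Y]_*$. In particular, scalar families satisfy $\|\lambda\lambda'\|_{\gamma,*}\le[\lambda]\|\lambda'\|_{\gamma,*}$.

*Proof.* It suffices to treat one member of each family, homogeneous factors and $\rho=1$. The general statement follows by taking maxima and summing over pairs of degrees. The Frobenius bounds follow by summing the squares of the entries of the tensor product.

For the operator norm, let $I$ index the tensor entries of the first factor, and write a unit test tensor as $(\chi_I)_I$. In (a),
$$\Big\|\sum_I\Gamma(\mathbf X_I,\mathbf Y\chi_I)\Big\|\le\sum_I\|\mathbf X_I\|\,\|\mathbf Y\|_{\rm op}\|\chi_I\|\le\|\mathbf X\|_F\|\mathbf Y\|_{\rm op}.$$
In (b), with $j$ indexing coordinates,
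$$\sum_j\Big(\sum_I\lambda_{j,I}(\mathbf Y\chi_I)_j\Big)^2\le\Big(\max_j\sum_I\lambda_{j,I}^2\Big)\sum_I\|\mathbf Y\chi_I\|^2\le[\lambda]_\infty^2\|\mathbf Y\|_{\rm op}^2 .\qquad∎$$

## B Proofs on Stability Bounds

### B.1 The Network Evaluated on a Series

Let $V=(V_t)_{t\le T}$ be a family of parameter-valued series without constant term. Let $\Delta$ denote the change from $W_t$ to $W_t+V_t$. This defines families indexed by the time and the input. The inputs are the training inputs and the test input. For training inputs, put
$$\Delta g_{t,i}=\nabla f(W_t+V_t;x_i)-g_{t,i},\qquad \zeta_{t,i}=\Delta f_{t,i}-\langle g_{t,i},V_t\rangle .$$

**Lemma B.1 (Curvature Between Runs).** There is a constant $c_1>0$ with the following property. Suppose $[V]_F\le\sqrt m$. Suppose also that either $[V]_{\rm op}\le c_1$, or $L=1$ and $[\Delta z^1]_\infty\le1/(2A)$. Then
$$[\Delta f]\le C[V]_{\rm op},\qquad[\Delta g]_*\le C\beta[V]_*,\qquad[\zeta]\le C\beta[V]_F[V]_{\rm op}.$$
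The first bound includes the test input.

*Proof.* Suppose $[\Delta z^l]_\infty\le1/(2A)$. Expanding $\sigma$ and $\sigma'$ and using Assumption 1, we can write
$$\Delta\sigma(z^l)=\lambda\odot\Delta z^l,\qquad\Delta\sigma'(z^l)=\lambda'\odot\Delta z^l,$$
with $[\lambda]_\infty\le2A^2$ and $[\lambda']_\infty\le6A^3$. Hence also $[\sigma'(z^l+\Delta z^l)]_\infty\le C$. By Lemma A.4(b), these three factors are bounded multipliers in both norms. For $l\ge2$, Lemma A.4(a) shows that multiplication by $W^l+V^l$ or its transpose costs a factor of at most $4\sqrt m+[V]_F\le5\sqrt m$.

The identities (A.1) hold for series. Their first line gives, by forward induction,
$$[\Delta z^l]_*+\sqrt m[\Delta x^l]_*\le C[V]_* .$$
At each layer the bound on $\Delta z^l$ is obtained before $\sigma$ is applied. Under the first alternative it gives $[\Delta z^l]_\infty\le Cc_1\le1/(2A)$, which justifies the expansion above. Under the second alternative this inequality is assumed. Since $\Delta f=\langle\mu,\Delta x^L\rangle$, the first claim follows.

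For training inputs, $\|b^l\|_\infty\le C\beta\sqrt m$ by Lemmas A.1 and A.2. The next two lines of (A.1) give
$$[\Delta p^l]_*\le C\beta[V]_*+Cm^{-1/2}[\Delta b^l]_*,\qquad[\Delta b^{l-1}]_*\le C[V]_*+5\sqrt m[\Delta p^l]_* .$$
Backward induction yields $[\Delta p^l]_*\le C\beta[V]_*$. Since $[x^l+\Delta x^l]_F\le C$, the last line of (A.1) and Lemma A.4(a) prove the second claim.

Finally,
$$\zeta_{t,i}=\int_0^1\langle V_t,\nabla f(W_t+\theta V_t;x_i)-g_{t,i}\rangle\,d\theta .$$
The family $\theta V$ satisfies the same hypotheses as $V$. Apply the second claim to it, and then Lemma A.4(a) with $*={\rm op}$. ∎

### B.2 The Linearized Recursion

Put $\hat g_{t,i}=\sqrt{h_{t,i}}\,g_{t,i}$ and $M_t=\sum_i\gamma_{t,i}\hat g_{t,i}\hat g_{t,i}^\top$. For a family $Y=(Y_{t,i})$, let $\mathcal S(Y)$ be the solution of
$$U_0=0,\qquad U_{t+1}=(I-M_t)U_t+\sum_i\gamma_{t,i}Y_{t,i}.$$
We measure a trajectory of series by
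$$\mathcal N_*(U)=[U]_*+\|\langle\hat g,U\rangle\|_{\gamma,*},\qquad\langle\hat g,U\rangle_{t,i}=\langle\hat g_{t,i},U_t\rangle .$$
In a product of families, $u$ stands for the family whose $(t,i)$ member is $u_i$.

**Lemma B.2 (Linear Response).** For a scalar family $\lambda$ and a parameter-valued family $Y$:

1. $\mathcal N_*(\mathcal S(\lambda\hat g))\le2\|\lambda\|_{\gamma,*}$.
2. $\mathcal N_*(\mathcal S(\lambda Y))\le2\sqrt\tau\,\|\lambda\|_{\gamma,F}[Y]_*$.
3. $\mathcal N_*(\mathcal S(u\lambda Y))\le2\rho\sqrt s\,\|\lambda\|_{\gamma,F}[Y]_*$.
4. $\mathcal N_{\rm op}(\mathcal S(u\lambda\hat g))\le2\rho\sqrt s\,[\lambda]$. If $\lambda$ is homogeneous, the right side can be replaced by $2\rho\max_i(\sum_t\gamma_{t,i}|\lambda_{t,i}|^2)^{1/2}$.

*Proof.* We may assume that $\lambda$ and $Y$ are homogeneous. Call the maps $U\mapsto U_t$ and $U\mapsto(\sqrt{\gamma_{t,i}}\langle\hat g_{t,i},U_t\rangle)_{t,i}$ *readouts*. By Lemma A.3, each readout of $\mathcal S(\lambda\hat g)$ is the image of $(\sqrt{\gamma_{t,i}}\lambda_{t,i})$ under a fixed linear contraction. This proves part 1.

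By the same lemma, each readout of the response to a vector added at one step is a contraction of that vector. The left side of part 2 is thus at most $2\sum_{t,i}\gamma_{t,i}|\lambda_{t,i}|[Y]_*$, and Cauchy–Schwarz proves part 2.

For part 3, write the trajectory as $\sum_iu_iU^{(i)}$, where $U^{(i)}$ is the response to the terms $\lambda_{t,i}Y_{t,i}$ of example $i$. A readout $X_i$ of $U^{(i)}$ satisfies
$$\|X_i\|_*\le\sum_t\gamma_{t,i}|\lambda_{t,i}|[Y]_*\le\sqrt s\Big(\sum_t\gamma_{t,i}|\lambda_{t,i}|^2\Big)^{1/2}[Y]_* .$$
The polynomial $\sum_iu_iX_i$ is represented by the block row $(\mathbf X_1,\dots,\mathbf X_n)$. Its norm is therefore at most $\rho(\sum_i\|X_i\|_*^2)^{1/2}$, which proves part 3.

For part 4, let $\boldsymbol\lambda_{t,i}$ be the coefficient tensor of $\lambda_{t,i}$. For a unit test tensor $(\chi_i)_i$,
$$\sum_{t,i}\gamma_{t,i}\langle\boldsymbol\lambda_{t,i},\chi_i\rangle^2\le\max_i\sum_t\gamma_{t,i}\|\boldsymbol\lambda_{t,i}\|_F^2 .$$
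This bounds $\|u\lambda\|_{\gamma,{\rm op}}$, and part 1 finishes the proof. ∎

The downweights enter the linearized recursion through the operator
$$\mathcal KU=\mathcal S(u\langle\hat g,U\rangle\hat g).$$

**Lemma B.3 (Time Ordering).** For every $k\ge1$,
$$\mathcal N_*(\mathcal K^kU)\le\frac{2(G\rho\sqrt s)^k}{\sqrt{k!}}\,\mathcal N_*(U).$$
Consequently, $\mathcal N_*((I-\mathcal K)^{-1}U)\le3e^{G^2\rho^2s}\mathcal N_*(U)$.

*Proof.* We may assume that $U$ is homogeneous. For $\alpha=(t,i)$, put $w_\alpha=\langle\hat g_\alpha,U_t\rangle$. Let $Z^\alpha$ be the real trajectory that vanishes up to time $t$, equals $\hat g_\alpha$ at time $t+1$, and then follows $Z_{t'+1}=(I-M_{t'})Z_{t'}$. For $\alpha'=(t',i')$, put
$$H(\alpha',\alpha)=\langle\hat g_{\alpha'},Z^\alpha_{t'}\rangle .$$
This vanishes unless $t<t'$. Fix a readout and let $o_\alpha$ be its value on $Z^\alpha$. Lemma A.3 gives
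$$\|o_\alpha\|\le G,\qquad\sum_{\alpha'}\gamma_{\alpha'}H(\alpha',\alpha)^2\le G^2 .\tag{B.1}$$
For real $\lambda$ we have $\sum_\alpha\gamma_\alpha\lambda_\alpha Z^\alpha=\mathcal S(\lambda\hat g)$. Lemma A.3 and duality thus give, for every unit vector $v$,
$$\sum_\alpha\gamma_\alpha\langle v,o_\alpha\rangle^2\le1,\qquad\sum_\alpha\gamma_\alpha H(\alpha',\alpha)^2\le G^2 .\tag{B.2}$$

The readout of $\mathcal K^kU$ is
$$X=\sum_{\alpha_1,\dots,\alpha_k}\Big(\prod_{j=1}^k\gamma_{\alpha_j}u_{i_j}\Big)Q_{\alpha_1\dots\alpha_k},\qquad Q_{\alpha_1\dots\alpha_k}=o_{\alpha_k}H(\alpha_k,\alpha_{k-1})\cdots H(\alpha_2,\alpha_1)\,w_{\alpha_1},$$
where $\alpha_j=(t_j,i_j)$ and the sum is over $t_1<\dots<t_k$.

Group the terms according to the monomial $u^a=\prod_ju_{i_j}$. A tuple in this group is determined by choosing, for each $i$, the $a_i$ distinct times at which $i$ occurs. The sum of $\prod_j\gamma_{\alpha_j}$ over the group is therefore at most
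$$\prod_i\frac{s^{a_i}}{a_i!}=\frac{s^k}{a!}.$$
Now symmetrize the $k$ new tensor indices, apply (A.3) to them, and use Cauchy–Schwarz within each group. The factors $a!$ cancel, and we obtain
$$\|X\|_F^2\le\frac{(\rho^2s)^k}{k!}\sum_{\alpha_1,\dots,\alpha_k}\Big(\prod_j\gamma_{\alpha_j}\Big)\|Q_{\alpha_1\dots\alpha_k}\|_F^2 .\tag{B.3}$$

For the Frobenius norm, sum over $\alpha_k,\dots,\alpha_2$ in this order using (B.1). The sum in (B.3) is at most $G^{2k}\|w\|_{\gamma,F}^2$.

For the operator norm, note that $\|X\|_{\rm op}=\sup_{\|v\|=1}|\langle v,X\rangle|$ because $X$ is homogeneous. Apply (B.3) with $\langle v,o_\alpha\rangle$ in place of $o_\alpha$. Bound $|w_{\alpha_1}|$ by $G[U]_{\rm op}$, and sum over $\alpha_1,\dots,\alpha_k$ in this order using (B.2). The sum is at most $G^{2k}[U]_{\rm op}^2$. This proves the first claim.

Since $\mathcal K$ raises the degree, $(I-\mathcal K)^{-1}=\sum_k\mathcal K^k$ is a finite sum. The second claim follows from $\sum_{k\ge0}x^k/\sqrt{k!}\le\sqrt2\,e^{x^2}$, which is Cauchy–Schwarz with weights $2^{-k}$. ∎

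### B.3 Proofs of Theorems 2 and 4

Let $V_t$ be the truncated Taylor series of $W_t(u)-W_t$. Put
$$a_*=\mathcal N_*(V),\qquad\vartheta=Ka_{\rm op}+\beta\sqrt\tau(\sqrt\tau+a_F),\qquad\nu_F=\sqrt{s\tau},\qquad\nu_{\rm op}=\nu .$$
Let $\Delta e_{t,i}$ be the corresponding change in $e_{t,i}$.

**Lemma B.4 (Self-Bounding Inequality).** Suppose $V$ satisfies the hypotheses of Lemma B.1, $K[\Delta f]\le1/2$ and $\vartheta\le1$. Then
$$\|e+\Delta e\|_{\gamma,F}\le C(\sqrt\tau+a_F),\tag{B.4}$$
and, for a constant $C_1\ge2$,
$$a_*\le E(\rho)\,(\rho\nu_*+\vartheta a_*),\qquad E(\rho)=C_1e^{C_1\rho^2s}.\tag{B.5}$$

*Proof.* Taylor expansion of $\ell_i'$ gives $\Delta e=h\,\Delta f\,(1+\varphi)$, where
$$\varphi=\sum_{k\ge2}\frac{\ell^{(k+1)}}{k!\,h}(\Delta f)^{k-1}.$$
By Assumption 2 and Lemma B.1, $[\varphi]\le2K[\Delta f]\le\min\{1,CKa_{\rm op}\}$. With $w=\langle\hat g,V\rangle$, we can write
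$$\Delta e=\sqrt h\,(w+R),\qquad R=\varphi w+(1+\varphi)\sqrt h\,\zeta .$$
We have $[w]\le Ga_{\rm op}$ and $\|\zeta\|_{\gamma,*}\le\sqrt\tau[\zeta]\le C\beta\sqrt\tau\,a_Fa_{\rm op}$. Since $a_{\rm op}\le a_*$, Lemma A.4 gives
$$\|R\|_{\gamma,*}\le C\vartheta a_*,\qquad[R]\le C\vartheta a_{\rm op}.\tag{B.6}$$
Together with Lemma A.2, this proves (B.4).

Subtracting the unperturbed recursion from (3.1) gives the identity
$$V=\mathcal KV+\mathcal S(ueg)-\mathcal S\big((1-u)R\hat g\big)-\mathcal S\big((1-u)(e+\Delta e)\Delta g\big).$$
We bound the last three terms with Lemma B.2.

By part 3 and Lemma A.2, the first has norm at most $C\rho\sqrt{s\tau}$ in both senses. By part 4 with $\lambda=e/\sqrt h$, its $\mathcal N_{\rm op}$ norm is also at most $2\rho\sqrt sP$. It is thus bounded by $C\rho\nu_*$.

For the second, use part 1 on $R\hat g$. On $uR\hat g$, use part 3 if $*=F$ and part 4 if $*={\rm op}$. By (B.6), the total is at most $C(1+\rho\sqrt s)\vartheta a_*$.

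By parts 2 and 3, (B.4) and Lemma B.1, the third is at most
$$C(\sqrt\tau+\rho\sqrt s)(\sqrt\tau+a_F)\beta a_*\le C(1+\rho\sqrt s)\vartheta a_* .$$
Lemma B.3 now gives (B.5), after absorbing $1+\rho\sqrt s$ into $E(\rho)$. ∎

**Proof of Theorem 2.** Let $E_1=C_1e^{C_1}$. Choose $c_2\le\min\{c_1,1\}$ so small that $E_1Kc_2\le1/4$, and that the first bound of Lemma B.1 gives $K[\Delta f]\le1/2$ whenever $a_{\rm op}\le c_2$. Put $\rho_0=c_2/(4E_1\kappa)$. For $\rho\le\rho_0$ we have $\rho^2s\le1$, so $E(\rho)\le E_1$.

Suppose that, at some $\rho\le\rho_0$,
$$a_F\le\sqrt\tau,\qquad a_{\rm op}\le c_2 .\tag{B.7}$$
Then $a_F\le\sqrt m$. Also $E_1\vartheta\le1/4+2E_1\beta\tau\le1/2$, provided the constant in $\beta\tau\le c$ is small enough. Lemma B.4 applies and gives $a_*\le2E_1\rho\nu_*$. Hence $a_F\le\sqrt\tau/2$ and $a_{\rm op}\le c_2/2$.

Both $a_F$ and $a_{\rm op}$ are polynomials in $\rho$ that vanish at $0$. By continuity, (B.7) holds on all of $[0,\rho_0]$. Lemma B.1 at the test input then gives
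$$\sum_{r=1}^N\rho^r\|\Phi_r\|_F\le[\Delta f]\le Ca_{\rm op}\le C\rho\nu .$$
Let $N\to\infty$. Taking $\rho=\rho_0$ gives the bound on each $\|\Phi_r\|_F$. ∎

**Proof of Theorem 4.** Here $K=0$ and $\beta=m^{-1/2}$. Fix the target radius $\rho_0$ and put $E=E(\rho_0)$, so that $E\ge1+\rho_0\sqrt s$. The width condition lets us assume $E^3\tau/\sqrt m\le c$, with $c$ as small as we need.

Let $\Omega$ be the $[\cdot]_F$ norm of the family of all rows of all the matrices $V_t$. Each coordinate of $\Delta z^1$ is the inner product of such a row with an input, so $[\Delta z^1]_\infty\le\Omega$. Suppose that, at some $\rho\le\rho_0$,
$$a_F\le4E^2\sqrt\tau,\qquad\Omega\le1/(2A).\tag{B.8}$$
Then $a_F\le\sqrt m$ and $E\vartheta\le5E^3\tau/\sqrt m\le1/2$. Lemma B.4 applies, through the second alternative of Lemma B.1, and gives $a_*\le2E\rho\nu_*$. In particular, $a_F\le2E^2\sqrt\tau$.

Next we improve the bound on $\Omega$. By (3.1), row $j$ of $V_t$ equals
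$$-\sum_{t'<t}\sum_i\gamma_{t',i}\Big((1-u_i)(e+\Delta e)_{t',i}\,(g+\Delta g)_{t',i,j}-e_{t',i}\,g_{t',i,j}\Big).$$
Row $j$ of $g+\Delta g$ is $m^{-1/2}\mu_j\sigma'(z_j+\Delta z_j)x_i^\top$. The family of these rows has $[\cdot]_F$ norm at most $C/\sqrt m$, and so does the family of rows of $g$. The proofs of parts 2 and 3 of Lemma B.2 apply to these plain sums, with the contractions replaced by the identity. With (B.4), they give
$$\Omega\le\frac{C(\sqrt\tau+\rho\sqrt s)(\sqrt\tau+a_F)}{\sqrt m}\le\frac{CE^3\tau}{\sqrt m}\le\frac1{4A}.$$

Both bounds in (B.8) have improved by a factor of two. By continuity they hold up to $\rho_0$. Lemma B.1 and the limit $N\to\infty$ give $\Lambda(\rho_0)\le CE\rho_0\nu$.

For the last claim, take $\rho_0^2=r/s$. Then
$$\|\Phi_r\|_F\le\rho_0^{-r}\Lambda(\rho_0)\le C\sqrt r\,e^{Cr}\min\{P,\sqrt\tau\}\,(s/r)^{r/2},$$
and the factor $C\sqrt r\,e^{Cr}$ is absorbed by enlarging the constant in $(Cs/r)^{r/2}$. ∎

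### B.4 Proof of Proposition 3

We compare the run with a linearization at $W_0$, as in the analysis of lazy training [4]. Let $g_i^0=\nabla f(W_0;x_i)$, and define
$$Z_0=0,\qquad Z_{t+1}=Z_t+\sum_i\gamma_{t,i}\big(\xi_i-\langle g_i^0,Z_t\rangle\big)g_i^0 .$$
The map $\xi\mapsto Z_t$ is linear and deterministic. By Lemma A.3 its norm is at most $\sqrt s$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$\max_{t<T,\,i}|\langle g_i^0,Z_t\rangle|\le C\sqrt{s\log(2nT/\delta)} .$$

By Lemmas A.1 and A.2,
$$e_{t,i}=\langle g_i^0,W_t-W^*\rangle-\xi_i+\lambda_{t,i},\qquad|\lambda_{t,i}|\le C\beta\tau,\qquad\|g_{t,i}-g_i^0\|\le C\beta\sqrt\tau .$$
Hence $U_t=W_t-W^*-Z_t$ satisfies
$$U_{t+1}=U_t-\sum_i\gamma_{t,i}\big(\langle g_i^0,U_t\rangle+\lambda_{t,i}\big)g_i^0-\sum_i\gamma_{t,i}e_{t,i}(g_{t,i}-g_i^0).$$
Lemma A.2 gives $\sum_{t,i}\gamma_{t,i}|e_{t,i}|\le C\tau$. Lemma A.3 then yields $\|U_t\|\le\sqrt{C_0}+C\beta\tau^{3/2}\le C$. It follows that $|e_{t,i}|\le C+|\langle g_i^0,Z_t\rangle|$. Since $P\le\max_{t,i}|e_{t,i}|$, the claim follows. ∎

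## C Proofs on Data Deletion

**Proof of Lemma 1.** The construction is that of [7]. Let $q=\lceil\log_2J\rceil$, and draw $J$ independent standard complex Gaussian vectors $\psi\in\mathbb C^n$. For each of them, run (3.1) with $u=z\psi$ in the ring $\mathbb C[z]/(z^{q+1})$ and store the result. Given $(x,D)$, one forward pass in this ring produces $\Phi_r(\psi)$ for all $r\le q$. Output the real part of the average, over the $J$ directions, of
$$\Phi(0)+\sum_{r=1}^q\frac1{r!}\,\Phi_r(\psi)\Big(\sum_{i\in D}\overline{\psi_i}\Big)^r .$$
Each ring operation costs a power of $q$, which gives the stated costs.

The moments of $\psi$ are $\mathbb E[\psi^a\overline\psi^{\,a'}]=a!\,\mathbf 1\{a=a'\}$. The $r$-th summand therefore has mean $\Phi_r(\mathbf 1_D)$. By (A.3), a homogeneous polynomial of degree $j$ in $\psi$ has second moment equal to $j!$ times its squared Frobenius norm. Apply this to $\Phi_r(\psi)(\sum_{i\in D}\psi_i)^r$ and use Lemma A.4(a). The second moment of the $r$-th summand is at most
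$$\binom{2r}{r}k^r\|\Phi_r\|_F^2\le(4k)^r\|\Phi_r\|_F^2 .$$
By Minkowski's inequality, the standard deviation of the average is at most $\Lambda(2\sqrt k)/\sqrt J$.

We may assume that $\Lambda(2\sqrt k)$ is finite. The function $z\mapsto\Phi(z\mathbf 1_D)$ is real analytic on $\mathbb R$. Since $|\Phi_r(\mathbf 1_D)|\le k^{r/2}\|\Phi_r\|_F$, its Taylor series converges for $|z|<2$. By the identity theorem the series equals the function at $z=1$. The bias is thus at most $2^{-q}\Lambda(2\sqrt k)\le\Lambda(2\sqrt k)/J$. ∎

**Proof of Corollary 5.** Parts (a) and (b) follow from Lemma 1, together with Theorems 2 and 4 at $\rho=2\sqrt k$.

For (c), fix $\rho>0$. Theorem 4 bounds $\Lambda(\rho)$ uniformly over all but finitely many problems in the sequence. For each remaining problem, $\Phi$ is entire, so $\Lambda(\rho)$ is finite. Hence $\sup\|\Phi_r\|_F\le C_\rho\,\rho^{-r}$ for all $r$, where the supremum is over the sequence and $C_\rho<\infty$. Since $\rho$ is arbitrary, the claim follows. ∎

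## D Proofs on Lower Bounds

**Proof of Theorem 6.** In parts (a)–(c), take $\sigma=\tanh$ and $W_0=0$. For every $u$, row $j$ of $W_t(u)$ has the form $\mu_j\theta_t^\top/\sqrt m$. The network then equals $\sqrt m\tanh(\langle\theta_t,x\rangle/\sqrt m)$, and (3.1) becomes the same gradient method in the variable $\theta$.

As $m\to\infty$, the function $\sqrt m\tanh(\cdot/\sqrt m)$ converges to the identity, locally uniformly and with all derivatives. The number of steps is finite, so each $\Phi_r$ converges to its counterpart for the linear model $\langle\theta,x\rangle$. We compute with that model.

(a) Take $d=1$, $n=\lceil r/\eta\rceil$, and $x=x_i=y_i=1$. At every width the predictions along the run start at $0$ and stay in $[0,1]$, so $P=1$. In the limit,
$$\Phi(u)=1-\prod_{i=1}^n(1-\eta+\eta u_i).$$
By (A.3),
$$\|\Phi_r\|_F^2=\frac1{r!}\binom nr\eta^{2r}(1-\eta)^{2(n-r)}\ge\Big(\frac{\eta}{16r}\Big)^r .$$
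Here we used $\binom nr\ge\eta^{-r}$, $n-r\le r/\eta$, $(1-\eta)^{1/\eta}\ge1/4$ and $r!\le r^r$.

In the instance with $r=1$, deleting $k$ examples changes the prediction by $(1-\eta)^{n-k}-(1-\eta)^n\ge ks/8$. A deletion of order $1/s$ examples can therefore have a constant effect, as stated in the introduction.

(b) Take $d=1$, $x=x_i=1$ and $\ell_i(z)=\log(1+e^{-z})$. The predictions along the run are nonnegative, so $P\le1$. With $v=\frac1n\sum_iu_i$, the limit is
$$\Phi=\frac{\eta(1-v)}2+\frac{\eta(1-v)}{1+e^{\eta(1-v)/2}} .$$
As a function of $v$, this has a pole at $1-2\pi\mathrm i/\eta$, whose modulus is less than $7/\eta$. Infinitely many of its Taylor coefficients in $v$ therefore have modulus at least $(\eta/8)^r$. The polynomial $v^r$ has Frobenius norm $n^{-r/2}=(s/(2\eta))^{r/2}$, which gives the claim.

(c) Take $d=2$ and the test input $(0,1)$. The sample has three groups:

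- $n/2$ examples have input $(\tau^{-1/2},0)$ and label $1$.
- $n/\tau$ examples have inputs $(1,\pm1)/\sqrt2$, half with each sign, and label $0$.
- The remaining examples have input $0$ and label $0$.

The Hessian of the empirical risk is $\operatorname{diag}(1/\tau,1/(2\tau))$. The unperturbed iterates are
$$\theta_{t,1}=\frac{\sqrt\tau}2\big(1-(1-1/T)^t\big),\qquad\theta_{t,2}=0 .$$
In particular, $\theta_{t,1}\ge\sqrt\tau/6$ for $t\ge T/2$. For each example $i$ of the second group,
$$|\partial_i\Phi(0)|=\frac\eta{2n}\sum_{t<T}\Big(1-\frac1{2T}\Big)^{T-1-t}\theta_{t,1}\ge\frac{c\tau^{3/2}}n .$$
Summing the squares over these $n/\tau$ examples gives $\|\Phi_1\|_F\ge c\tau/\sqrt n$.

(d) Take $d=1$, $\sigma=\cos$, all $\mu_j=1$ and all initial weights equal to $\pi$. Give $n-2$ examples the input $1$, with labels chosen so that their initial residual $e_{0,i}$ is $-1$. Give the other two the input $1/2$ and initial residuals $+1$ and $-1$. The test input is $1/2$.

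At input $1$, the network has gradient $0$ and Hessian $I/\sqrt m$. At input $1/2$, it has Hessian $0$ and a gradient $g$ with $\|g\|^2=1/4$. The gradient of the empirical risk vanishes, so $W_t=W_0$ for all $t$ and $P=1$. The Hessian of the empirical risk has eigenvalue $-\lambda$ in the direction $g$, where
$$\lambda=\frac{n-2}{n\sqrt m}-\frac1{2n}\in\Big[\frac1{4\sqrt m},1\Big].$$
For either example with input $1/2$,
$$|\partial_i\Phi(0)|=\frac\eta{4n}\sum_{t<T}(1+\eta\lambda)^t=\frac{(1+\eta\lambda)^T-1}{4n\lambda}\ge\frac{2^{\eta T/(4\sqrt m)}-1}{4n},$$
since $1+x\ge2^x$ on $[0,1]$. ∎
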